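# A SHORT PROOF OF THE $O(1/t)$ EFFICIENCY ESTIMATE OF THE PROX-METHOD FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Nemirovski's theorem on the prox-method for a monotone Lipschitz operator on a convex compact set, with a continuously differentiable, strongly convex prox-function. The theorem says that two inner iterations per step suffice and that the averaged iterates have error $O(1/t)$. Instead of analysing the two prox-mappings of a step jointly, we prove the one-step estimate, which involves only the first of them. This estimate already contains the stopping test and, by a standard property of minimizers, implies the estimate for any number of steps. The elementary ingredients are those of earlier proofs; the simplification lies in how they are combined.

**Key words.** variational inequality, saddle point problem, prox-method, extragradient method, ergodic convergence

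**AMS subject classifications.** 90C25, 90C47

## 1. Introduction.

The subject of this note is the main result of Nemirovski [8, Theorem 3.2]. Let $F$ be a monotone $L$-Lipschitz operator on a convex compact set $Z$. Let $\omega$ be a $\mathrm C^1$ function on $Z$, strongly convex with modulus $\alpha$, and put
$$V_z(u)=\omega(u)-\omega(z)-\langle\omega'(z),u-z\rangle,\qquad P_z(\xi)=\operatorname*{argmin}_{u\in Z}\,[V_z(u)+\langle\xi,u\rangle]. \tag{1.1}$$
From the current point $z$, the method iterates the map $v\mapsto P_z(\gamma F(v))$ until a stopping test is passed. For $\gamma=\alpha/(\sqrt2L)$, the theorem asserts that it is enough to compute the two points
$$w=P_z(\gamma F(z)),\qquad z_+=P_z(\gamma F(w)),$$
and that the error after $N$ steps from $z_0$ is at most $\max_u V_{z_0}(u)/(\gamma N)$. In the Euclidean case these formulas are the extragradient step of Korpelevich [7].

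The proof in [8] rests on a four-part lemma about the pair $(w,z_+)$ and on the analysis of a conceptual method. Shorter proofs, valid for $\gamma=\alpha/L$, were given later; see Tseng [10] and Bubeck [1, Section 4.5]. A simple analysis of a variant with logarithmically many inner iterations appears in [2]. The shortest treatment of the two-iteration method that we have examined is that of Cohen, Sidford and Tian [4, Lemma 1 and Proposition 1]. They establish and then add the three inequalities
$$\begin{aligned}
\gamma\langle F(z),w-z_+\rangle&\le V_z(z_+)-V_w(z_+)-V_z(w),\\
\gamma\langle F(w),z_+-u\rangle&\le V_z(u)-V_{z_+}(u)-V_z(z_+),\\
\gamma\langle F(w)-F(z),w-z_+\rangle&\le V_z(w)+V_w(z_+).
\end{aligned}\tag{1.2}$$
Thus $\langle F(w),w-u\rangle$ is split into three terms through $z_+$, chosen so that six of the eight Bregman terms cancel.

Our proof dispenses with this splitting and cancellation. It follows the sign of one function,
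$$\phi(u)=V_z(u)+\gamma\langle F(w),u-w\rangle,$$
and consists of two statements, each about a single minimization.

(A) *If $\gamma L\le\alpha$, then $\phi\ge0$ on $Z$.* This is the efficiency estimate for one step. Its proof is one chain of inequalities, in which $z_+$ does not occur.

(B) *A nonnegative function of the form "$\omega$ plus affine" dominates $V_x$, where $x$ is its minimizer on $Z$.* This does not involve $F$.

The stopping test reads $\phi(z_+)\ge0$, so it is a special case of (A). By (B), $\phi\ge V_{z_+}$, and summing over the steps gives the rate.

The gain over [4] is modest, and it is one of structure. Statement (A) at $u=z_+$ is the sum of the first and third lines of (1.2), and by a count of elementary inequalities alone the two proofs tie. Neither the rate nor the stepsize $\alpha/L$ is new. Statement (B) is a form of a lemma of Chen and Teboulle [3], which we reprove. Tracking the extremal value of a regularized linear model is the idea behind Nesterov's dual extrapolation [9]. Closest in form is Tseng [10], who, as we recall it, also argues with the values of the auxiliary objectives and writes the step condition as a lower bound on the minimum of the second one. We were unable to consult that manuscript, so our comparison is with [4] and we claim no priority over [10].

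Section 2 describes the problem and the method. Section 3 proves the theorem. Sections 4 and 5, which the proof does not need, give two extensions and show that the range of stepsizes cannot be enlarged.

## 2. The problem and the prox-method.

### 2.1. The problem.

Throughout, $E$ is a Euclidean space, $\|\cdot\|$ is an arbitrary norm on $E$ with conjugate norm $\|\cdot\|_*$, and $Z\subset E$ is nonempty, convex and compact. The operator $F:Z\to E$ satisfies, with some $L>0$,
$$\|F(z)-F(z')\|_*\le L\|z-z'\|,\qquad \langle F(z)-F(z'),z-z'\rangle\ge0\qquad\forall z,z'\in Z. \tag{2.1}$$
The error of $z\in Z$ as a solution of the variational inequality given by $Z$ and $F$ is
$$\epsilon(z)=\max_{u\in Z}\langle F(u),z-u\rangle.$$

We speak of the *saddle point case* when $Z=X\times Y$ and $F=(f'_x,-f'_y)$ for a $\mathrm C^1$ function $f(x,y)$ that is convex in $x$ and concave in $y$. In this case we also use the duality gap
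$$\epsilon_f(\bar x,\bar y)=\max_{y\in Y}f(\bar x,y)-\min_{x\in X}f(x,\bar y).$$
This is the quantity $\epsilon_f$ of [8], where the saddle value is added and subtracted.

### 2.2. Prox-mapping and models.

Let $\omega:Z\to\mathbf R$ be continuously differentiable and satisfy, with some $\alpha>0$,
$$\langle\omega'(z)-\omega'(z'),z-z'\rangle\ge\alpha\|z-z'\|^2\qquad\forall z,z'\in Z. \tag{2.2}$$
Define $V_z$ and $P_z$ by (1.1), and put $\Theta(z)=\max_{u\in Z}V_z(u)$. By (2.2),
$$V_z(u)=\int_0^1\langle\omega'(z+s(u-z))-\omega'(z),u-z\rangle\,ds\ \ge\ \frac\alpha2\|u-z\|^2. \tag{2.3}$$
Call a function $\phi:Z\to\mathbf R$ a *model* if $\phi-\omega$ is affine. In particular, $P_z(\xi)$ is the minimizer of a model.

LEMMA 2.1 (cf. [3]). *If $x$ minimizes a model $\phi$ on $Z$, then*
$$\phi(u)\ge\phi(x)+V_x(u)\qquad\forall u\in Z.$$

*Proof.* Since $\phi-\omega$ is affine, $\phi(u)=\phi(x)+\langle\phi'(x),u-x\rangle+V_x(u)$. The middle term is nonnegative because $x$ minimizes $\phi$ on the convex set $Z$. □

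### 2.3. The prox-method.

Fix $z_0\in Z$ and $\gamma>0$. For $\gamma=\alpha/(\sqrt2L)$, the following is the Basic Implementation of [8].

> *Step $t=1,2,\dots$* Starting from $w_{t,0}=z_{t-1}$, perform the inner iterations
> $$w_{t,s}=P_{z_{t-1}}(\gamma F(w_{t,s-1})),\qquad s=1,2,\dots$$
> If $w_{t,1}=z_{t-1}$, terminate the method. Otherwise end the step at the first $s$ for which
> $$\gamma\langle F(w_{t,s-1}),w_{t,s-1}-w_{t,s}\rangle\le V_{z_{t-1}}(w_{t,s}), \tag{2.4}$$
> and put $w_t=w_{t,s-1}$, $z_t=w_{t,s}$.
>
> The output after $N$ steps is $z^N=\frac1N\sum_{t=1}^Nw_t$.

Test (2.4) is condition (3.4) of [8]. As for termination, the convex function $V_z+\langle\xi,\cdot\rangle$ has gradient $\xi$ at $z$. Hence $P_z(\xi)=z$ if and only if $\langle\xi,u-z\rangle\ge0$ for all $u\in Z$. So the method terminates precisely when $z_{t-1}$ solves the variational inequality. This condition does not depend on $\gamma>0$, so it is the termination rule (2.8) of [8], checked at no extra cost.

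## 3. From one step to the efficiency estimate.

We begin with statement (A).

LEMMA 3.1. *Assume (2.1) and (2.2). Let $0<\gamma\le\alpha/L$, $z\in Z$ and $w=P_z(\gamma F(z))$. Then*
$$\gamma\langle F(w),w-u\rangle\le V_z(u)\qquad\forall u\in Z. \tag{3.1}$$

*Proof.* The model $V_z+\gamma\langle F(z),\cdot-w\rangle$ has minimizer $w$ and minimum $V_z(w)$. Using in turn Lemma 2.1 with (2.3), the inequality $a^2+b^2\ge2ab$, and the Lipschitz condition, we get
$$\begin{aligned}
V_z(u)+\gamma\langle F(z),u-w\rangle&\ \ge\ \tfrac\alpha2\|w-z\|^2+\tfrac\alpha2\|u-w\|^2\\
&\ \ge\ \alpha\|w-z\|\,\|u-w\|\ \ge\ \gamma\langle F(z)-F(w),u-w\rangle .
\end{aligned}\tag{3.2}$$
Cancelling the term with $F(z)$ leaves (3.1). □

THEOREM 3.2. *Assume (2.1) and (2.2), and let $0<\gamma\le\alpha/L$.*

(i) *Every step of the method makes at most two inner iterations. Hence $N$ steps cost at most $2N$ evaluations of $F$ and $2N$ prox-mappings.*

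(ii) *If the method completes $N$ steps without terminating at an exact solution, then*
$$\epsilon(z^N)\le\frac{\Theta(z_0)}{\gamma N}.$$
*In the saddle point case the same bound holds for $\epsilon_f(z^N)$.*

*For $\gamma=\alpha/(\sqrt2L)$ both bounds equal $\sqrt2\,\Theta(z_0)L/(\alpha N)$, as in* [8, Theorem 3.2].

*Proof.* (i) Test (2.4) for $s=2$ is (3.1) with $z=z_{t-1}$ and $u=w_{t,2}$.

(ii) The point $z_t$ minimizes the model $\phi_t=V_{z_{t-1}}+\gamma\langle F(w_t),\cdot-w_t\rangle$, and the test that ended step $t$ says that $\phi_t(z_t)\ge0$. So $\phi_t\ge V_{z_t}$ by Lemma 2.1. Summing over $t$ gives
$$\gamma\sum_{t=1}^N\langle F(w_t),w_t-u\rangle\le V_{z_0}(u)-V_{z_N}(u)\le\Theta(z_0)\qquad\forall u\in Z. \tag{3.3}$$

It remains to average, as in [8]. Monotonicity gives $\langle F(u),w_t-u\rangle\le\langle F(w_t),w_t-u\rangle$. Thus $\gamma N\langle F(u),z^N-u\rangle\le\Theta(z_0)$ for all $u\in Z$, which is the bound on $\epsilon(z^N)$.

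In the saddle point case write $w_t=(x_t,y_t)$, $z^N=(x^N,y^N)$ and $u=(x,y)$. The gradient inequalities for the convex functions $f(\cdot,y_t)$ and $-f(x_t,\cdot)$ add up to
$$f(x_t,y)-f(x,y_t)\le\langle F(w_t),w_t-u\rangle.$$
The left side is convex in $(x_t,y_t)$, so Jensen's inequality and (3.3) give $\gamma N[f(x^N,y)-f(x,y^N)]\le\Theta(z_0)$. Maximizing over $(x,y)$ completes the proof. □

## 4. Extensions.

**Hölder continuous operators.** Under weaker continuity the models may dip below zero, and the argument only has to record by how much.

THEOREM 4.1. *Assume (2.2). Let $F$ be monotone, with $\|F(z)-F(z')\|_*\le L\|z-z'\|^\sigma$ for all distinct $z,z'\in Z$, where $L>0$ and $\sigma\in[0,1]$. Given $z_0\in Z$, numbers $r_t>0$ and stepsizes $0<\gamma_t\le\alpha r_t^{1-\sigma}/L$, put*
$$w_t=P_{z_{t-1}}(\gamma_tF(z_{t-1})),\qquad z_t=P_{z_{t-1}}(\gamma_tF(w_t)).$$
*For $1\le M\le N$, let $\bar z$ be the average of $w_M,\dots,w_N$ with weights proportional to $\gamma_t$. Then*
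$$\epsilon(\bar z)\le\frac{\Theta(z_{M-1})+\frac\alpha2\sum_{t=M}^Nr_t^2}{\sum_{t=M}^N\gamma_t}. \tag{4.1}$$
*In the saddle point case the same bound holds for $\epsilon_f(\bar z)$.*

*Proof.* Write $z=z_{t-1}$ and $w=w_t$. Then $\gamma_t\|F(z)-F(w)\|_*\le\alpha\max\{r_t,\|w-z\|\}$, so
$$\gamma_t\langle F(z)-F(w),u-w\rangle\le\tfrac\alpha2\left(r_t^2+\|w-z\|^2+\|u-w\|^2\right).$$
The first inequality of (3.2) needs no continuity of $F$ and no bound on the stepsize. Together with the last display, it shows that the model $\phi_t=V_z+\gamma_t\langle F(w),\cdot-w\rangle$ is at least $-\alpha r_t^2/2$ on $Z$. By Lemma 2.1, $\phi_t\ge V_{z_t}-\alpha r_t^2/2$. Now sum over $t=M,\dots,N$ and average as in Theorem 3.2. □

Suppose that $Z$ is not a single point, and put $\bar\Theta=\max_{z\in Z}\Theta(z)$. Take
$$r_t=\sqrt{\bar\Theta/(\alpha t)},\qquad \gamma_t=0.7\,\alpha r_t^{1-\sigma}/L,\qquad M=\lceil N/2\rceil.$$
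The numerator in (4.1) is then at most $2\bar\Theta$, and the denominator is at least $N\gamma_N/2$. The error is therefore at most $6L\,(\bar\Theta/(\alpha N))^{(1+\sigma)/2}$, which recovers [8, Theorem 4.1].

**Keeping the accumulated model.** Assume again (2.1), (2.2) and $0<\gamma\le\alpha/L$. The chain (3.2) uses only that $V_z$ is a nonnegative model with minimizer $z$. So let $\phi$ be any nonnegative model, let $z$ minimize $\phi$, and let $w$ minimize $\phi+\gamma\langle F(z),\cdot\rangle$. Then $\phi+\gamma\langle F(w),\cdot-w\rangle$ is again a nonnegative model.

Iterating this from $V_{z_0}$ gives a "lazy" method of the dual extrapolation type [5, 9]. Its estimate $\gamma\sum_t\langle F(w_t),w_t-u\rangle\le V_{z_0}(u)$ is just the nonnegativity of the last model. The prox-method differs only in replacing each model by its minorant from (B). That the two kinds of method admit a common analysis is known from Juditsky, Kwon and Moulines [6].

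## 5. Example.

The restriction $\gamma\le\alpha/L$ in Lemma 3.1 and Theorem 3.2(i) cannot be relaxed. Take $Z=[-1,1]$, $\omega(z)=z^2/2$ and $F(z)=z$, so that $\alpha=L=1$, and let $\gamma>1$. For small $z\neq0$, the first two inner iterates are $w=(1-\gamma)z$ and $z_+=z-\gamma w$. Since $wz<0$,
$$V_z(w)+\gamma z(w-z)=-\tfrac12\gamma^2z^2<0,\qquad V_z(z_+)+\gamma w(z_+-w)=\gamma^2\left(wz-\tfrac12w^2\right)<0.$$
Thus test (2.4) fails for both $s=1$ and $s=2$.
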